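# The Augmented Lagrangian Method with Fixed Relative Accuracy in Nonlinear Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the augmented Lagrangian method for nonlinear semidefinite programming when each inner solve, started at the previous iterate, only reduces the optimality gap of the local subproblem by a fixed factor $\theta<1$. Let $\tau$ be the penalty parameter and $\alpha\tau$ the multiplier step length. Near a Karush-Kuhn-Tucker pair satisfying the second order sufficient condition, the method is shown to converge whenever
$$\alpha<2\,\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big(1-\frac{\tau^*}{\tau}\Big),$$
where $\tau^*$ is an explicit second order constant of the problem. No constraint qualification or strict complementarity is needed, and the inequality is best possible over this class of problems. The rate is linear if the multiplier set admits a Lipschitz error bound, and at least polynomial otherwise. Under that error bound and for $\alpha=1$, a primal-dual error measure decreases by the factor $\sqrt\theta+(\theta+\sqrt\theta)^{1/2}+O(1/\tau)$, whose leading term is sharp.

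**Key words:** semidefinite programming, augmented Lagrangian, inexact minimization, rate of convergence.

## 1 Introduction

The method of multipliers solves a constrained problem by alternating between an unconstrained minimization and an update of the multiplier [4, 15]. Nearly all of its cost lies in the minimizations. It is therefore important to know how crudely they may be carried out.

We study this question for the problem
$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C(x)\succeq0, \tag{1.1}$$
where $f:\mathbf R^n\to\mathbf R$ and $C:\mathbf R^n\to\mathcal S^m$ are twice continuously differentiable and $\mathcal S^m$ is the space of symmetric matrices of order $m$. No convexity is assumed. Writing $[\cdot]_+$ for the projection onto the positive semidefinite cone, the augmented Lagrangian is
$$F(x,U,\tau)=f(x)+\frac1{2\tau}\Big(\|[U-\tau C(x)]_+\|^2-\|U\|^2\Big),\qquad \tau>0. \tag{1.2}$$

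Sun, Zhang and Wu [21, Theorem 11] showed that an exact step of the method reduces the error by a factor $c/\tau$, for $\tau$ in a certain interval. They assumed Robinson's constraint qualification, strict complementarity, a second order condition and a bound on the inverse of a linearized system. These hypotheses have since been relaxed in several ways. Sun, Sun and Zhang [20] used nondegeneracy and the strong second order sufficient condition. Kanzow and Steck [12] used the ordinary second order sufficient condition (SOSC) and the strict Robinson condition. Wang, Ding, Zhang and Zhao [23], building on Rockafellar [17], worked under the strong SOSC with no constraint qualification. Following the results of Fernández and Solodov [9] for nonlinear programs, Wang and Ding [22] and Hang and Sarabi [10] obtained linear convergence with nonunique multipliers from SOSC and calmness assumptions. Where these papers allow inexact minimization, the errors are required to be summable, or to be small compared with a residual.

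Coarser inner solves have been studied in other settings. For convex problems, Eckstein and Silva [8] gave a relative error test, Li and Qu [13] treated linearly convergent inner solvers, and Hong and Luo [11] compensated for crude primal steps by short multiplier steps. Liu, Deng, Wang and Wen [14] analyzed one linearized step per update for regular equality constraints. Closest to our criterion is the theory of the inexact Uzawa method for linear saddle point systems, developed by Bramble, Pasciak and Vassilev [6], Cheng [7] and Bacuta [2, 3]. There the relative accuracy $1/3$ in the energy norm, and its dependence on the step length, are known. This accuracy corresponds to a factor $1/9$ in the optimality gap.

In this paper we determine the worst-case relation between accuracy, step length and penalty for the nonconvex, nonpolyhedral problem (1.1). Suppose that each inner solve reduces the gap of the local subproblem by a factor $\theta$, and that the multiplier step length is $\alpha\tau$. Under SOSC alone we prove local convergence when
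$$\alpha<2\,\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big(1-\frac{\tau^*}{\tau}\Big), \tag{1.3}$$
with $\tau^*$ defined in (2.1). Thus every $\theta<1$ is admissible with a suitable step length, and the classical step $\alpha=1$ tolerates every $\theta<1/9$ once $\tau$ is large. These bounds on $\theta$ do not depend on the problem. Under a Lipschitz error bound for the multipliers we find, for $\alpha=1$, the worst-case contraction factor up to $O(1/\tau)$. Its value at $\theta=0$ gives the $c/\tau$ estimates of [21], with errors measured to the multiplier set. We also show that a fixed number of gradient steps per update is enough, although the subproblems need not be locally convex.

We use the following notation. The inner product on $\mathcal S^m$ is $A\bullet B=\mathrm{Tr}(AB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The Lagrangian is $L(x,U)=f(x)-U\bullet C(x)$. At the reference point $x^*$ we put $f^*=f(x^*)$, $C^*=C(x^*)$ and $J=\nabla C(x^*)$, with adjoint $J^T$. When a point $x$ is under discussion, $h$ denotes $x-x^*$. Finally,
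$$\mathcal N=\{W\succeq0: WC^*=0\},\qquad \Lambda=\{W\in\mathcal N:\nabla_xL(x^*,W)=0\},$$
and $\Pi$ is the projection onto the closed convex multiplier set $\Lambda$.

Section 2 contains the assumptions and the properties of $F$ that take the place of convexity. Section 3 presents the algorithm and the convergence theorem. Section 4 shows that the constants cannot be improved.

## 2 Properties of $F(x,U,\tau)$

### 2.1 Basic assumptions

**Assumptions.**

(i) $(x^*,U^*)$ is a Karush-Kuhn-Tucker pair, that is, $C^*\succeq0$ and $U^*\in\Lambda$.

After an orthogonal change of basis we may suppose that $C^*=\mathrm{diag}(\Gamma,0)$ with $\Gamma\succ0$. All matrices are partitioned accordingly, and either block may be void. The elements of $\mathcal N$ are the matrices $\mathrm{diag}(0,X)$ with $X\succeq0$. Define
$$K=\{Z\in\mathcal S^m: Z_{22}\succeq0,\ U^*\bullet Z=0\},$$
$$Q(h,Z)=h^T\nabla^2_{xx}L(x^*,U^*)h+2\,U^*_{22}\bullet(Z_{21}\Gamma^{-1}Z_{12}).$$

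(ii) SOSC holds: $Q(h,Jh)>0$ for every $h\ne0$ with $Jh\in K$.

This is the usual condition with the curvature term [5]. We associate with it the number
$$\tau^*=\inf\{\rho\ge0:\ Q(h,Z)+\rho\|Jh-Z\|^2>0\ \text{ for all nonzero }(h,Z)\in\mathbf R^n\times K\}. \tag{2.1}$$

**Remark 1** The number $\tau^*$ is finite. Indeed, the unit vectors of $\mathbf R^n\times K$ with $Q\le0$ form a compact set, on which $Jh-Z\neq0$ by (ii). If $\nabla^2_{xx}L(x^*,U^*)\succeq0$, then $\tau^*=0$. By compactness again, for each $\rho>\tau^*$ there is $\mu>0$ with
$$Q(h,Z)+\rho\|Jh-Z\|^2>\mu\|h\|^2\quad\text{for all nonzero }(h,Z)\in\mathbf R^n\times K. \tag{2.2}$$

For the rest of this section we assume (i) and (ii), and fix such $\rho,\mu$ and a number $\tau_0>\rho$. We always take $\tau\ge\tau_0$ and write $\sigma=\tau-\rho$, so that $1-\rho/\tau_0\le\sigma/\tau\le1$. The letter $c$ denotes positive constants that may change from line to line. They never depend on $\tau$, on the points considered, or on the radius $\delta$ used below.

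For $V\succeq0$ let
$$\mathrm{res}(V)=\|\nabla_xL(x^*,V)\|+\|C^*V\|,\qquad V^\circ=\mathrm{diag}(0,V_{22})\in\mathcal N.$$
Since $\Gamma$ is invertible,
$$\|V-V^\circ\|+\|\nabla_xL(x^*,V^\circ)\|\le c\,\mathrm{res}(V),\qquad \|V^\circ-U^*\|\le\|V-U^*\|. \tag{2.3}$$

**Lemma 2** *There is $\nu\in(0,1]$ such that*
$$\mathrm{dist}(V,\Lambda)\le c\,\mathrm{res}(V)^\nu\quad\text{for all }V\succeq0\text{ near }U^*. \tag{2.4}$$
*If some $W\in\Lambda$ is strictly complementary, that is, $W+C^*\succ0$, then one can take $\nu=1$.*

**Proof.** We use Sturm's error bound [18]: if an affine space $\mathcal A$ meets the positive semidefinite cone $\mathcal S_+$, there is an integer $d_0\ge0$ such that $\mathrm{dist}(X,\mathcal A\cap\mathcal S_+)\le c\,\mathrm{dist}(X,\mathcal A)^{2^{-d_0}}$ on each bounded subset of $\mathcal S_+$. Moreover, $d_0=0$ if $\mathcal A$ contains a positive definite matrix. Apply this to $X=V_{22}$ and $\mathcal A=\{X:\nabla_xL(x^*,\mathrm{diag}(0,X))=0\}$, and use (2.3). □

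From now on $\nu$ is any exponent for which (2.4) holds. The case $\nu=1$ amounts to the calmness of the multiplier mapping assumed in [10].

### 2.2 Two second order estimates

The first estimate is a uniform growth condition; compare [10, 22].

**Lemma 3** *There is $\epsilon_0>0$ such that*
$$f(x)-W\bullet Y\ge f^*+\nabla_xL(x^*,W)^Th+\frac\mu2\|h\|^2-\frac\rho2\|Y\|^2 \tag{2.5}$$
*whenever $Y\preceq C(x)$, $W\in\mathcal N$ and $\|h\|,\|Y\|,\|W-U^*\|\le\epsilon_0$.*

**Proof.** Suppose that (2.5) fails along $(x_j,Y_j,W_j)\to(x^*,0,U^*)$. Then $\omega_j=\|(h_j,Y_j)\|>0$, and we may assume that $(h_j,Y_j)/\omega_j\to(\bar h,\bar Y)\ne0$. Put $S_j=C(x_j)-Y_j\succeq0$. Then $(S_j-C^*)/\omega_j\to Z:=J\bar h-\bar Y$, and $Z_{22}\succeq0$. Taylor's formula for $L(\cdot,W_j)$ gives
$$f(x_j)-W_j\bullet Y_j-f^*-\nabla_xL(x^*,W_j)^Th_j=\tfrac12h_j^T\nabla^2_{xx}L(x^*,U^*)h_j+W_j\bullet S_j+o(\omega_j^2).$$
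The failure of (2.5) therefore implies $0\le W_j\bullet S_j\le c\omega_j^2$. As $W_j\bullet C^*=0$, this gives $U^*\bullet Z=0$, so $Z\in K$.

The Schur complement inequality $S_{22}\succeq S_{21}S_{11}^{-1}S_{12}$, applied to $S_j$, yields
$$\liminf_j\ \omega_j^{-2}\,W_j\bullet S_j\ge U^*_{22}\bullet(Z_{21}\Gamma^{-1}Z_{12}).$$
Hence $Q(\bar h,Z)\le\mu\|\bar h\|^2-\rho\|\bar Y\|^2$, contrary to (2.2). □

Call a triple $(x,Y,V)$ *complementary* if $S=C(x)-Y\succeq0$, $V\succeq0$ and $SV=0$. For such a triple $C^*V=(C^*-S)V$. Thus, when $\|h\|,\|V-U^*\|\le1$,
$$\mathrm{res}(V)\le\|\nabla_xL(x,V)\|+c(\|h\|+\|Y\|). \tag{2.6}$$

The second estimate concerns the segment from $x^*$ to $x$. For $\lambda\in(0,1)$ write $x_\lambda=x^*+\lambda h$ and $\lambda'=\lambda(1-\lambda)$.

**Lemma 4** *There are $\epsilon_0,\eta>0$ with the following property. Let $(x,Y,V)$ be complementary with $\|h\|,\|Y\|,\|V-U^*\|\le\epsilon_0$. Let $\lambda\in(0,1)$ and $\omega=\|(h,Y)\|$. Then there is $R\in\mathcal S^m$ such that $\|R\|\le c\omega^2$, $\lambda Y+\lambda'R\preceq C(x_\lambda)$, and*
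$$f(x_\lambda)-\lambda'W\bullet R\le\lambda f(x)+(1-\lambda)f^*-\frac{\lambda'}2\big(\mu\|h\|^2-\rho\|Y\|^2+\eta\omega^2\big) \tag{2.7}$$
*for all $W\in\mathcal S^m$ with $\|W-U^*\|\le\epsilon_0$. Moreover,*
$$f(x)-V\bullet Y-\nabla_xL(x,V)^Th\le f^*-\frac\mu2\|h\|^2+\frac\rho2\|Y\|^2. \tag{2.8}$$

**Proof.** Let $S=C(x)-Y$. For small $\epsilon_0$ we have $S_{11}\succ0$. Define
$$T=(1+\lambda)S_{11}^{-1}-\lambda\Gamma^{-1},\qquad G=\mathrm{diag}(0,S_{21}TS_{12}),$$
$$R=G+\big[C(x_\lambda)-\lambda C(x)-(1-\lambda)C^*\big]/\lambda'.$$
Every twice continuously differentiable scalar function $\varphi$ satisfies, uniformly in $\lambda$,
$$\big[\lambda\varphi(x)+(1-\lambda)\varphi(x^*)-\varphi(x_\lambda)\big]/\lambda'=\tfrac12h^T\nabla^2\varphi(x^*)h+o(\|h\|^2). \tag{2.9}$$
Together with $\|S_{12}\|\le c\omega$, this gives $\|R\|\le c\omega^2$.

Next,
$$C(x_\lambda)-\lambda Y-\lambda'R=\lambda S+(1-\lambda)C^*-\lambda'G.$$
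The leading block of this matrix is $\lambda S_{11}+(1-\lambda)\Gamma\succ0$. By convexity of matrix inversion, its inverse is at most $\lambda S_{11}^{-1}+(1-\lambda)\Gamma^{-1}$. The Schur complement is therefore at least
$$S_{21}\big[\lambda S_{11}^{-1}-\lambda'T-\lambda^3S_{11}^{-1}-\lambda^2(1-\lambda)\Gamma^{-1}\big]S_{12}=0.$$
This proves $\lambda Y+\lambda'R\preceq C(x_\lambda)$.

By (2.9), as $(x,Y,W)\to(x^*,0,U^*)$ and uniformly in $\lambda$,
$$\big[\lambda f(x)+(1-\lambda)f^*-f(x_\lambda)\big]/\lambda'+W\bullet R=\tfrac12Q(h,S-C^*)+o(\omega^2).$$
Suppose that (2.7) fails for $\epsilon_0=\eta=1/j$ and all large $j$. Passing to a limit as in Lemma 3, we obtain $(\bar h,\bar Y)\ne0$ and $Z=J\bar h-\bar Y$ with $Z_{22}\succeq0$ and $Q(\bar h,Z)\le\mu\|\bar h\|^2-\rho\|\bar Y\|^2$. From $V_j\bullet(S_j-C^*)=-V_j\bullet C^*\le0$ we get $U^*\bullet Z\le0$, and $Z_{22}\succeq0$ gives the reverse inequality. Thus $Z\in K$, which contradicts (2.2).

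Finally take $W=V$. We have $V\bullet C(x_\lambda)\ge V\bullet(\lambda Y+\lambda'R)$ and $L(x,V)=f(x)-V\bullet Y$. So (2.7) implies
$$L(x_\lambda,V)\le\lambda L(x,V)+(1-\lambda)f^*-\frac{\lambda'}2\big(\mu\|h\|^2-\rho\|Y\|^2\big).$$
Subtracting $L(x,V)$, dividing by $1-\lambda$ and letting $\lambda\uparrow1$ gives (2.8). □

Fix $\epsilon_0\le1$ so that both lemmas hold and (2.4) is valid for $\|V-U^*\|\le\epsilon_0$. Fix any closed ball $B$ centered at $x^*$, of positive radius at most $\epsilon_0$, on which $\|C(x)-C^*\|\le\epsilon_0/2$.

### 2.3 Growth and star-convexity of $F(x,U,\tau)$

We suppress $\tau$ from the notation when no confusion can arise. To a pair $(x,U)$ we attach
$$V=[U-\tau C(x)]_+,\qquad Y=(U-V)/\tau=C(x)-[C(x)-U/\tau]_+. \tag{2.10}$$
The triple $(x,Y,V)$ is complementary. We shall use the standard formulas
$$F(x,U)=\min_{Y'\preceq C(x)}\Big\{f(x)-U\bullet Y'+\frac\tau2\|Y'\|^2\Big\},\qquad\nabla_xF=\nabla_xL(x,V),\qquad\nabla_UF=-Y, \tag{2.11}$$
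in which the minimum is attained only at $Y'=Y$. Define the local dual function and the gap by
$$d(U)=\min_{x\in B}F(x,U),\qquad g(x,U)=F(x,U)-d(U).$$
Note that $d(U)\le F(x^*,U)\le f^*$. Our estimates hold on the sets
$$\Omega(\delta)=\{(x,U):\ x\in B,\ \|U-U^*\|\le\delta,\ F(x,U)\le f^*+\delta^2/\tau\}.$$

**Proposition 5** *There is $\delta_1\in(0,\epsilon_0]$ such that the following statements hold for all $\tau\ge\tau_0$.*

(a) *If $x\in B$, $\|U-U^*\|\le\delta_1$, $W\in\mathcal N$ and $\|W-U^*\|\le\epsilon_0$, then*
$$F(x,U)-f^*\ge\nabla_xL(x^*,W)^Th+\frac\mu2\|h\|^2+\frac\sigma2\|Y\|^2-(U-W)\bullet Y, \tag{2.12}$$
$$f^*-d(U)\le\frac{\|\nabla_xL(x^*,W)\|^2}{2\mu}+\frac{\|U-W\|^2}{2\sigma}. \tag{2.13}$$

(b) *If $(x,U)\in\Omega(\delta)$ and $\delta\le\delta_1$, then $\sqrt\tau\|h\|+\tau\|Y\|+\|V-U^*\|\le c\delta$.*

(c) *If $(x,U)\in\Omega(\delta_1)$ and $\lambda\in(0,1)$, then*
$$F(x_\lambda,U)\le\lambda F(x,U)+(1-\lambda)f^*-\lambda'\frac\sigma2\|Y\|^2.$$

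**Proof.** **(a)** The two expressions for $Y$ in (2.10) show that it is $1$-Lipschitz in $C(x)$ and $\tau^{-1}$-Lipschitz in $U$. It vanishes at $(x^*,U^*)$. Hence $\|Y\|\le\epsilon_0$ if $\delta_1\le\epsilon_0\tau_0/2$, and (2.12) follows from (2.5) and (2.11). Minimizing its right-hand side over $h$ and $Y$ gives (2.13).

**(b)** Taking $W=U^*$ in (2.12), we obtain
$$\frac\mu2\|h\|^2+\frac\sigma4\|Y\|^2\le\frac{\delta^2}\tau+\frac{\delta^2}\sigma.$$
It remains to recall that $V=U-\tau Y$.

**(c)** By (b), for small $\delta_1$ Lemma 4 applies with $W=U-\lambda\tau Y=(1-\lambda)U+\lambda V$. Insert $Y'=\lambda Y+\lambda'R$ in (2.11) at the point $x_\lambda$. Then
$$\begin{aligned}
F(x_\lambda,U)&\le f(x_\lambda)-\lambda'W\bullet R-\lambda U\bullet Y+\frac\tau2\lambda^2\|Y\|^2+\frac\tau2\lambda'^2\|R\|^2\\
&\le\lambda F(x,U)+(1-\lambda)f^*-\frac{\lambda'}2\big(\sigma\|Y\|^2+\mu\|h\|^2+\eta\omega^2-\tau\|R\|^2\big).
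\end{aligned}$$
By (b), $\tau\|R\|^2\le c\tau\omega^4\le c\delta_1^2\omega^2$. This is at most $\eta\omega^2$ for small $\delta_1$. □

### 2.4 The optimality gap of the subproblem

By (2.10) and (2.11), there is a constant $\ell$ such that $\nabla_xF(\cdot,U)$ is $\ell\tau$-Lipschitz on $B$ whenever $\|U-U^*\|\le1$ and $\tau\ge\tau_0$.

Part (c) of the next proposition substitutes for an inequality of Rockafellar [16] that depends on convexity. The integration in its proof follows the idea of De Giorgi's variational interpolation [1, Chapter 3].

**Proposition 6** *If $\delta_1$ is small enough, the following statements hold for all $\tau\ge\tau_0$ and $(x,U)\in\Omega(\delta_1)$.*

(a) *For every $\lambda\in(0,1)$,*
$$F(x,U)-f^*+\lambda\frac\sigma2\|Y\|^2\le\frac1{1-\lambda}\min\Big\{g(x,U),\ \frac{\|\nabla_xF(x,U)\|^2}{2\mu}\Big\}. \tag{2.14}$$

(b) *The point $x-(\ell\tau)^{-1}\nabla_xF(x,U)$ belongs to $B$, and*
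$$\frac{\|\nabla_xF(x,U)\|^2}{2\ell\tau}\le g(x,U)\le c\big(\|\nabla_xF(x,U)\|^2+\|h\|^2+\tau\|Y\|^2\big). \tag{2.15}$$

(c) *If $\nu=1$, then there is a constant $c_1$, independent of $\tau$ and $(x,U)$, such that*
$$\mathrm{dist}(V,\Lambda)\le c_1\|Y\|+\sqrt{2(\tau+c_1)\,g(x,U)}. \tag{2.16}$$

**Proof.** **(a)** The bound involving $g$ follows from Proposition 5(c) and $F(x_\lambda,U)\ge F(x,U)-g(x,U)$. For the other bound, note that $F(x,U)=f(x)-V\bullet Y-\frac\tau2\|Y\|^2$. Hence (2.8) gives
$$F(x,U)-f^*+\frac\sigma2\|Y\|^2\le\nabla_xF^Th-\frac\mu2\|h\|^2\le\frac{\|\nabla_xF\|^2}{2\mu}. \tag{2.17}$$

**(b)** Proposition 5(b) gives $\|h\|+\|\nabla_xL(x,V)\|\le c\delta_1$. So the gradient step stays in $B$ for small $\delta_1$. It lowers $F$ by at least $\|\nabla_xF\|^2/(2\ell\tau)$, which proves the left inequality.

For the right inequality, bound $F(x,U)-f^*$ by (2.17), and bound $f^*-d(U)$ by (2.13) with $W=V^\circ$. By (2.3), the second bound is at most $c(\mathrm{res}(V)^2+\tau\|Y\|^2)$. Now apply (2.6).

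**(c)** We first show that
$$\mathrm{dist}(V',\Lambda)\le c_1\|Y'\| \tag{2.18}$$
for each complementary triple $(z,Y',V')$ with $\nabla_xL(z,V')=0$ and $\|z-x^*\|,\|Y'\|,\|V'-U^*\|\le\epsilon_0$. Let $r'=\mathrm{dist}(V',\Lambda)$. Subtracting (2.8) from (2.5), with $W=\Pi(V')$, gives
$$\mu\|z-x^*\|^2\le r'\|Y'\|+\rho\|Y'\|^2.$$
By (2.4) and (2.6), $r'\le c(\|z-x^*\|+\|Y'\|)$. Therefore $r'^2\le c(r'\|Y'\|+\|Y'\|^2)$, which implies (2.18).

Now let $r=\mathrm{dist}(V,\Lambda)\le c\delta_1$. For $\beta>0$ define
$$\phi(\beta)=\min_{z\in B,\ Y'\preceq C(z)}\Big\{f(z)-U\bullet Y'+\frac\tau2\|Y'\|^2+\frac\beta2\|Y'-Y\|^2\Big\},$$
and let $(z_\beta,Y_\beta)$ be a minimizer. Then
$$d(U)\le F(z_\beta,U)\le\phi(\beta)\le F(x,U).$$
In particular $(z_\beta,U)\in\Omega(\delta_1)$, so $z_\beta$ is interior to $B$ when $\delta_1$ is small.

By (2.11), $z_\beta$ minimizes $F(\cdot,U+\beta Y,\tau+\beta)$ over $B$. The matrices attached to this problem by (2.10) are $Y_\beta$ and
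$$V_\beta=V+(\tau+\beta)(Y-Y_\beta).$$
Thus $(z_\beta,Y_\beta,V_\beta)$ is complementary and $\nabla_xL(z_\beta,V_\beta)=0$. We claim that
$$r\le(\tau+\beta+c_1)\|Y_\beta-Y\|+c_1\|Y\|.$$
This is trivial if $(\tau+\beta)\|Y_\beta-Y\|\ge r$. Otherwise $\|V_\beta-U^*\|+\|Y_\beta\|\le c\delta_1\le\epsilon_0$. Then (2.18) gives $r\le\|V-V_\beta\|+c_1\|Y_\beta\|$, and the claim follows.

The function $\phi$ is concave, and $\frac12\|Y_\beta-Y\|^2$ is a supergradient at $\beta$. Consequently
$$g(x,U)\ge\int_0^\infty\phi'(\beta)\,d\beta\ge\int_0^\infty\frac{\max\{r-c_1\|Y\|,0\}^2}{2(\tau+\beta+c_1)^2}\,d\beta=\frac{\max\{r-c_1\|Y\|,0\}^2}{2(\tau+c_1)}.$$
This is (2.16). □

## 3 An inexact augmented Lagrangian algorithm and its local convergence

As in [21, Theorem 11], the subproblems are restricted to a ball around $x^*$.

**Algorithm**

**Step 0** Choose $\tau>0$, $\alpha>0$, $\theta\in[0,1)$, $\xi\ge0$ and $(x^0,U^0)\in B\times\mathcal S^m$. Set $k=0$.

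**Step 1** Find $x^{k+1}\in B$ such that $D_k:=F(x^k,U^k)-F(x^{k+1},U^k)\ge0$ and at least one of the following tests holds:
$$g(x^{k+1},U^k)\le\theta\,g(x^k,U^k), \tag{3.1}$$
$$\|\nabla_xF(x^{k+1},U^k)\|^2\le\frac{2\mu\theta}{1-\theta}D_k+\xi\,g(x^k,U^k). \tag{3.2}$$

**Step 2** Set
$$U^{k+1}=U^k+\alpha\tau\nabla_UF(x^{k+1},U^k)=(1-\alpha)U^k+\alpha[U^k-\tau C(x^{k+1})]_+.$$

**Step 3** Increase $k$ by one and return to Step 1.

Step 1 is always feasible, since a minimizer over $B$ passes (3.1). The alternative (3.2) accommodates solvers that only approach a stationary point. In checking it, one may replace $g(x^k,U^k)$ by any decrease observed during the inner solve.

**Theorem 7** *Let Assumptions (i) and (ii) hold, and let $\alpha>0$, $\theta\in[0,1)$ and $\tau_0>0$ satisfy*
$$\alpha<2\,\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big(1-\frac{\tau^*}{\tau_0}\Big). \tag{3.3}$$
*Take any $\rho>\tau^*$ for which (3.3) remains true with $\rho$ in place of $\tau^*$, and take $\mu$, $\nu$, $B$ as in Section 2. Then there are $\delta_0,\xi_0,\kappa,c>0$ and $q_0\in(0,1)$ such that the following statements hold for all $\tau\ge\tau_0$, $\xi\in[0,\xi_0]$, $\delta\in(0,\delta_0]$, and every run of the algorithm with $(x^0,U^0)\in\Omega(\delta)$.*

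(a) *The iterates stay in $\Omega(\kappa\delta)$, $x^k\to x^*$, and $U^k$ converges to some $U^\infty\in\Lambda$.*

(b) *For $k\ge1$,*
$$\sqrt\tau\|x^k-x^*\|+\|U^k-U^\infty\|\le\begin{cases}c\,\delta\,q_0^k&\text{if }\nu=1,\\ c\,k^{-\nu/(2-2\nu)}&\text{if }\nu<1.\end{cases}$$

(c) *Suppose that $\nu=1$, that $\alpha=1$, and that (3.1) holds at every step. Put*
$$q=\sqrt\theta+\sqrt{\theta+\sqrt\theta},\qquad \mathcal E_k=\mathrm{dist}(U^k,\Lambda)+q\sqrt{2\tau\,g(x^k,U^k)}.$$
*Then $q<1$ and*
$$\mathcal E_{k+1}\le\Big(q+\frac c\tau\Big)\mathcal E_k,\qquad\|x^{k+1}-x^*\|\le c\Big(\frac q\tau+\frac1{\tau^2}\Big)^{1/2}\mathcal E_k.$$

**Proof.** Constants may now depend on $\alpha$ and $\theta$, but not on $k$ or $\xi$. Choose $s\in(\sqrt\theta,1)$ so that $\lambda=(1-s)/(1+s)$ satisfies $\alpha<2\lambda(1-\rho/\tau_0)$. Put
$$t=\alpha\tau,\qquad\gamma=\frac s{2(1-s)},\qquad\gamma'=\frac\theta{(1-\theta)(1-\lambda)}.$$
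Then $t<2\lambda\sigma$. Also $\gamma'<\gamma$, because $\gamma=s^2/((1-s^2)(1-\lambda))$.

Let $V_k,Y_k$ be attached to $(x^{k+1},U^k)$ by (2.10), so that $U^{k+1}=U^k-tY_k$. Write
$$h_k=x^k-x^*,\qquad p_k=F(x^k,U^k)-f^*,\qquad g_k=g(x^k,U^k),$$
$$\Delta_k=\tau D_k+\tau\|h_{k+1}\|^2+\tau^2\|Y_k\|^2.$$
For $W\in\Lambda$ with $\|W-U^*\|\le\epsilon_0$, define
$$\Psi_k(W)=\|U^k-W\|^2+2t\gamma p_k.$$
If $\|U^k-U^*\|\le\delta_1$, then (2.12) gives $p_k\ge\frac\mu2\|h_k\|^2-\|U^k-W\|^2/(2\sigma)$. Since $t\gamma/\sigma<2\lambda\gamma=s/(1+s)<1/2$, we get
$$\Psi_k(W)\ge\tfrac12\|U^k-W\|^2+t\gamma\mu\|h_k\|^2. \tag{3.4}$$

*Decrease of $\Psi_k$.* Suppose that $(x^k,U^k)\in\Omega(\delta_1)$. Then $(x^{k+1},U^k)\in\Omega(\delta_1)$ as well, since $D_k\ge0$. We first show that
$$\tau g_k\le c\Delta_k. \tag{3.5}$$
Note that $g_k=D_k+g(x^{k+1},U^k)$. Under (3.1) this gives $g_k\le D_k/(1-\theta)$. Under (3.2), inequality (2.15) gives $g_k\le c\Delta_k/\tau+c\xi g_k$. So (3.5) holds in both cases if $\xi_0$ is small.

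Test (3.1) is equivalent to $g(x^{k+1},U^k)\le\theta D_k/(1-\theta)$. Under either test, (2.14) and (3.5) therefore yield
$$p_k-D_k\le\gamma'D_k-\lambda\frac\sigma2\|Y_k\|^2+c\xi\Delta_k/\tau.$$
By (2.12),
$$-(U^k-W)\bullet Y_k\le p_k-D_k-\frac\mu2\|h_{k+1}\|^2-\frac\sigma2\|Y_k\|^2.$$
Expanding $\|U^k-W-tY_k\|^2$ and using these two inequalities, we obtain
$$\|U^{k+1}-W\|^2\le\|U^k-W\|^2+2t\gamma'D_k-t\mu\|h_{k+1}\|^2-t\big[(1+\lambda)\sigma-t\big]\|Y_k\|^2+c\xi\Delta_k.$$
On the other hand, taking $Y'=Y_k$ in formula (2.11) for $F(x^{k+1},U^{k+1})$ gives
$$p_{k+1}\le p_k-D_k+t\|Y_k\|^2. \tag{3.6}$$
Hence
$$\begin{aligned}\Psi_{k+1}(W)\le\Psi_k(W)&-2t(\gamma-\gamma')D_k-t\mu\|h_{k+1}\|^2\\&-t\big[(1+\lambda)\sigma-(1+2\gamma)t\big]\|Y_k\|^2+c\xi\Delta_k.\end{aligned}$$
The bracket equals $(2\lambda\sigma-t)/(1-s)$. By the choice of $s$, it is at least a fixed positive multiple of $\tau$. For small $\xi_0$ we conclude that
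$$\Psi_{k+1}(W)\le\Psi_k(W)-c^{-1}\Delta_k. \tag{3.7}$$

*Proof of (a) and (b).* We have $\Psi_0(U^*)\le(1+2\alpha\gamma)\delta^2$. Let
$$\kappa^2=(1+2\alpha\gamma)\max\{2,\ 1/(2\alpha\gamma)\}.$$
Suppose that the iterates up to index $k$ lie in $\Omega(\kappa\delta)$. For small $\delta_0$, Proposition 5(b) gives
$$\|U^{k+1}-U^*\|\le(1+c\alpha)\kappa\delta_0\le\delta_1.$$
So (3.4) applies at index $k+1$, and (3.7) gives $\Psi_{k+1}(U^*)\le\Psi_0(U^*)$. It follows that
$$\|U^{k+1}-U^*\|^2\le2\Psi_0(U^*),\qquad\tau p_{k+1}\le\Psi_0(U^*)/(2\alpha\gamma).$$
Thus $(x^{k+1},U^{k+1})\in\Omega(\kappa\delta)$, and by induction all iterates lie in this set. In particular $\Delta_k\le c\delta^2$ for all $k$.

By (2.15) and (3.5), $\|\nabla_xF(x^{k+1},U^k)\|^2\le2\ell\tau g_k\le c\Delta_k$. Hence $\mathrm{res}(V_k)\le c\Delta_k^{1/2}$ by (2.6), and Lemma 2 gives
$$\mathrm{dist}(U^k,\Lambda)\le\tau\|Y_k\|+\mathrm{dist}(V_k,\Lambda)\le c\Delta_k^{\nu/2}.$$
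Since $\|\Pi(U^k)-U^*\|\le\|U^k-U^*\|$, we may define
$$w_k=\Psi_k(\Pi(U^k))=\mathrm{dist}(U^k,\Lambda)^2+2t\gamma p_k\ge0.$$
From $p_k\le g_k$ and (3.5) we get $w_k\le c\Delta_k^\nu$. Then (3.7) gives
$$w_{k+1}\le\Psi_{k+1}(\Pi(U^k))\le w_k-c^{-1}w_k^{1/\nu}.$$

If $\nu=1$, then $w_k$ decreases geometrically from $w_0\le c\delta^2$. If $\nu<1$, put $\beta=1/\nu-1$. Convexity of $w\mapsto w^{-\beta}$ gives $w_{k+1}^{-\beta}\ge w_k^{-\beta}+\beta/c$ as long as $w_{k+1}>0$. Hence $w_k\le ck^{-\nu/(1-\nu)}$.

Finally, (3.4) and (3.7) imply
$$\tau\|h_k\|^2\le cw_k,\qquad\|U^j-\Pi(U^k)\|^2\le2w_k\quad(j\ge k).$$
So $\{U^k\}$ is a Cauchy sequence, its limit $U^\infty$ lies in $\Lambda$, and $\|U^k-U^\infty\|\le2\sqrt{2w_k}$. This proves (a) and (b).

*Proof of (c).* With $\alpha=1$, condition (3.3) forces $\theta<1/9$, hence $q<1$. Also $U^{k+1}=V_k$. Put
$$r_k=\mathrm{dist}(U^k,\Lambda),\quad e_k=\sqrt{2\tau g_k},\quad a=\sqrt{2\tau g(x^{k+1},U^k)},\quad b=\sqrt{2\tau(f^*-d(U^k))}.$$
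Then $2\tau(p_k-D_k)=a^2-b^2$. By (2.13), $b^2\le(\tau/\sigma)r_k^2$, and $\tau/\sigma\le1+c/\tau$.

Inequality (2.14) gives $\sigma\tau\|Y_k\|^2\le a^2/(1-\lambda)+b^2/\lambda$ for every $\lambda\in(0,1)$. Taking the infimum over $\lambda$,
$$\sigma\tau\|Y_k\|^2\le(a+b)^2. \tag{3.8}$$
Therefore (2.16) yields
$$r_{k+1}\le a+\frac c\tau(a+r_k). \tag{3.9}$$
Combining (3.6), (2.13), (3.8) and (3.9), we find
$$\begin{aligned}
e_{k+1}^2&\le a^2-b^2+2\tau^2\|Y_k\|^2+\frac\tau\sigma r_{k+1}^2\\
&\le2a^2-b^2+2(a+b)^2+\frac c\tau(a+r_k)^2\\
&=(2a+b)^2+\frac c\tau(a+r_k)^2.
\end{aligned}$$
Thus $e_{k+1}\le(1+c/\tau)(2a+r_k)$.

The number $q$ satisfies $q^2=(1+2q)\sqrt\theta$, and (3.1) says that $a\le\sqrt\theta\,e_k$. Hence $(1+2q)a\le q^2e_k$, and in particular $a\le q\mathcal E_k$. It follows that
$$\mathcal E_{k+1}=r_{k+1}+qe_{k+1}\le(1+2q)a+qr_k+\frac c\tau(a+r_k)\le\Big(q+\frac c\tau\Big)\mathcal E_k.$$

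For the primal error, apply (2.12) at $(x^{k+1},U^k)$ with $W=\Pi(V_k)$. Since $U^k-W=\tau Y_k+(V_k-W)$, we obtain with the help of (3.8)
$$\begin{aligned}\frac\mu2\|h_{k+1}\|^2&\le\frac{a^2-b^2}{2\tau}+\Big(\frac\sigma2+\rho\Big)\|Y_k\|^2+r_{k+1}\|Y_k\|\\&\le\frac{a(a+b)}\tau+\rho\|Y_k\|^2+r_{k+1}\|Y_k\|.\end{aligned}$$
Here $a\le q\mathcal E_k$, $a+b+\tau\|Y_k\|\le c\mathcal E_k$ and $r_{k+1}\le(q+c/\tau)\mathcal E_k$. The second estimate of (c) follows. □

**Remark 8** The starting condition holds whenever $\|U^0-U^*\|\le\delta$ and $g(x^0,U^0)\le\delta^2/\tau$. Thus the admissible neighborhood of $U^*$ does not shrink as $\tau$ grows, although the primal starting point must become more accurate.

For exact minimization the point $x^0$ plays no role, and (c) with $\theta=0$ reads
$$\|x^{k+1}-x^*\|+\mathrm{dist}(U^{k+1},\Lambda)\le c\tau^{-1}\mathrm{dist}(U^k,\Lambda)\qquad(\tau\ge\tau_0>2\tau^*).$$
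The hypotheses of [21] imply (i), (ii) and $\nu=1$. For $\Lambda=\{U^*\}$ we therefore recover the estimates of [21, Theorem 11(b)], with no assumption on an inverse. In general the distance to $\Lambda$ must be used, because every multiplier near $U^*$ is a fixed point of the exact method. Uniqueness of the subproblem minimizer is neither claimed nor needed.

**Corollary 9** *Let Assumptions (i) and (ii) hold. At iteration $k$, put $z_0=x^k$ and $z_{j+1}=z_j-(\ell\tau)^{-1}\nabla_xF(z_j,U^k)$.*

(a) *In the setting of Theorem 7, let $N=\lceil2\ell\tau/\xi_0\rceil$, and let $x^{k+1}$ be a point of least gradient norm among $z_0,\dots,z_{N-1}$. Then conclusions (a) and (b) of the theorem hold. In particular, this applies to $\alpha=1$ for every $\tau_0>2\tau^*$.*

(b) *Fix $\tau=\tau_0>\tau^*$. For every sufficiently small $\alpha>0$, the same conclusions hold for this $\tau$ with the single step $x^{k+1}=z_1$.*

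**Proof.** Suppose that $(x^k,U^k)\in\Omega(\delta_1)$. By Proposition 6(b), all pairs $(z_j,U^k)$ lie in this set, and step $j$ lowers $F$ by at least $\|\nabla_xF(z_j,U^k)\|^2/(2\ell\tau)$. It suffices to verify (3.2), since the induction in Theorem 7 then keeps the next iterate in $\Omega(\delta_1)$.

In case (a), summing the decreases gives
$$\|\nabla_xF(x^{k+1},U^k)\|^2\le2\ell\tau g_k/N\le\xi_0g_k.$$
In case (b), Lipschitz continuity gives
$$\|\nabla_xF(z_1,U^k)\|^2\le4\|\nabla_xF(z_0,U^k)\|^2\le8\ell\tau D_k.$$
With $\rho\in(\tau^*,\tau)$ and $\mu$ fixed, define $\theta$ by $\theta/(1-\theta)=4\ell\tau/\mu$. Then (3.2) holds, and the hypotheses of Theorem 7 are satisfied for all small $\alpha$. □

## 4 Sharpness of the convergence condition

We first show that (1.3) cannot be relaxed, even to a weak inequality, for any values of the parameters with $\tau>\tau^*$.

**Proposition 10** *For every prescribed value $\tau^*\ge0$ there is a problem with $n=m=1$ that satisfies (i), (ii) and strict complementarity, has a unique multiplier, and has the following properties for every sufficiently small $B$.*

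(a) *If $\tau>\tau^*$ and (1.3) fails, there are runs obeying (3.1) that start arbitrarily close to $(x^*,U^*)$ and either oscillate with period two or leave a fixed neighborhood of $(x^*,U^*)$.*

(b) *If $\tau^*=0$, $\alpha=1$ and $0<\theta<1/9$, then for every $\tau>0$ there are runs obeying (3.1) that start arbitrarily close to $(x^*,U^*)$ and satisfy $\mathcal E_{k+1}=q\mathcal E_k>0$ for all $k$.*

**Proof.** Take $f(x)=x-\tau^*x^2/2$ and $C(x)=x$, with $(x^*,U^*)=(0,1)$. Then $K=\{0\}$, and (2.1) returns the prescribed value. Let $B$ be so small that $f'>0$ on it.

For $x\le U/\tau$ we have
$$F(x,U)=-(U-1)x+\tfrac12(\tau-\tau^*)x^2,$$
and $F(\cdot,U)$ is increasing on the remainder of $B$. Near $(0,1)$ the minimizer over $B$ is therefore $v=(U-1)/(\tau-\tau^*)$, and $g(x,U)=\frac12(\tau-\tau^*)(x-v)^2$.

Put $s=\sqrt\theta$ and $\zeta=\alpha\tau/(\tau-\tau^*)$. Near $(0,1)$, the linear iteration
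$$x^{k+1}=v^k-s(x^k-v^k),\qquad v^{k+1}=v^k-\zeta x^{k+1}$$
is a run obeying (3.1). Its characteristic polynomial is
$$\chi(z)=z^2-\big(1-s-\zeta(1+s)\big)z-s.$$
If (1.3) fails, then $\chi(-1)=2(1-s)-\zeta(1+s)\le0$, so there is a real eigenvalue $z\le-1$. Its eigenvectors have a nonzero $x$-component. Starting on a small eigenvector proves (a).

In case (b), $\zeta=1$ and $\chi(-q)=q^2-2sq-s=0$. Along an eigenvector for $-q$, the quantity $\mathcal E_k$ is multiplied by $q$ at each step. □

The obstruction is not peculiar to this example. For large penalties it occurs in every strictly complementary problem whose objective is not stationary at the solution.

**Proposition 11** *Let (i) and (ii) hold, and suppose that $U^*+C^*\succ0$ and $\nabla f(x^*)\ne0$. Let $B$ be as in Section 2, and let*
$$\alpha>2(1-\sqrt\theta)/(1+\sqrt\theta).$$
*Then, for every sufficiently large $\tau$, there are runs obeying (3.1) that start arbitrarily close to $(x^*,U^*)$ and leave a fixed neighborhood of this point. In particular, for $\alpha=1$ this happens whenever $\theta>1/9$.*

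**Proof.** Work in a basis in which $U^*=\mathrm{diag}(u_i)$ and $C^*=\mathrm{diag}(\gamma_i)$. The matrix $U^*-\tau C^*$ is nonsingular, so $[\cdot]_+$ is continuously differentiable near it [19]. Its derivative $P$ at that matrix multiplies the $(i,j)$ entry by
$$\frac{u_i+u_j}{u_i+u_j+\tau(\gamma_i+\gamma_j)}.$$
Thus $0\preceq P\preceq I$. As $\tau\to\infty$, $P$ tends to an orthogonal projector $P_\infty$ with $P_\infty U^*=U^*$.

The function $F$ is twice continuously differentiable near $(x^*,U^*)$. By (2.12) with $U=W=U^*$,
$$H:=\nabla^2_{xx}F(x^*,U^*)=\nabla^2_{xx}L(x^*,U^*)+\tau J^TPJ\succeq\mu I.$$
Proposition 5(b) and the implicit function theorem show that, for $U$ near $U^*$, the minimizer $\hat x(U)$ over $B$ is unique and continuously differentiable. Its derivative at $U^*$ is $H^{-1}J^TP$.

Let $s=0$ if $\theta=0$. Otherwise choose $s\in(0,\sqrt\theta)$ with $\alpha>2(1-s)/(1+s)$. Consider the map
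$$x^+=\hat x(U)-s(x-\hat x(U)),\qquad U^+=(1-\alpha)U+\alpha[U-\tau C(x^+)]_+.$$
By Taylor's formula, $g(x^+,U)=(s^2+o(1))\,g(x,U)$ as $(x,U)\to(x^*,U^*)$, and $g(x^+,U)=0$ if $s=0$. So the map obeys (3.1) near this fixed point. Its linearization is
$$h^+=-sh+(1+s)H^{-1}J^TPw,\qquad w^+=w-\alpha(I-P)w-\alpha\tau PJh^+.$$
Eliminating $h$, we see that for $z>1$ the number $-z$ is an eigenvalue of this linear map whenever $1+z$ is an eigenvalue of the symmetric operator
$$\Theta(z)=\alpha(I-P)+\alpha\,\frac{z(1+s)}{z-s}\,\tau PJH^{-1}J^TP.$$

Take $\bar h=\nabla f(x^*)$. Then $U^*\bullet J\bar h=\|\bar h\|^2>0$, so $P_\infty J\bar h\ne0$. Hence
$$\lambda_{\max}(\tau PJH^{-1}J^TP)\ge\frac{\tau\|PJ\bar h\|^2}{\bar h^TH\bar h}\longrightarrow1\qquad(\tau\to\infty).$$
It follows that $\lambda_{\max}(\Theta(1))>2$ for all large $\tau$. For each such $\tau$, the operator $\Theta(z)$ stays bounded as $z\to\infty$. By continuity, $\lambda_{\max}(\Theta(z))=1+z$ for some $z>1$.

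The linearization thus has an eigenvalue of modulus greater than one. A fixed point of a continuously differentiable map with such an eigenvalue is unstable, which is the assertion. □

## References

[1] Ambrosio, L., Gigli, N. and Savaré, G., (2008) *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser.

[2] Bacuta, C., (2006) *A unified approach for Uzawa algorithms*, SIAM J. Numer. Anal., 44:2633-2649.

[3] Bacuta, C., (2009) *Schur complements on Hilbert spaces and saddle point systems*, J. Comput. Appl. Math., 225:581-593.

[4] Bertsekas, D.P., (1982) *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press.

[5] Bonnans, J.F. and Shapiro, A., (2000) *Perturbation Analysis of Optimization Problems*, Springer.

[6] Bramble, J.H., Pasciak, J.E. and Vassilev, A.T., (1997) *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34:1072-1092.

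[7] Cheng, X.-L., (2000) *On the nonlinear inexact Uzawa algorithm for saddle-point problems*, SIAM J. Numer. Anal., 37:1930-1934.

[8] Eckstein, J. and Silva, P.J.S., (2013) *A practical relative error criterion for augmented Lagrangians*, Math. Program., 141:319-348.

[9] Fernández, D. and Solodov, M.V., (2012) *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22:384-407.

[10] Hang, N.T.V. and Sarabi, E., (2023) *Convergence of augmented Lagrangian methods for composite optimization problems*, arXiv:2307.15627.

[11] Hong, M. and Luo, Z.-Q., (2017) *On the linear convergence of the alternating direction method of multipliers*, Math. Program., 162:165-199.

[12] Kanzow, C. and Steck, D., (2019) *Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization*, Math. Program., 177:425-438.

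[13] Li, F. and Qu, Z., (2019) *An inexact proximal augmented Lagrangian framework with arbitrary linearly convergent inner solver for composite convex optimization*, arXiv:1909.09582.

[14] Liu, B., Deng, K., Wang, Z. and Wen, Z., (2026) *A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates*, arXiv:2608.19847.

[15] Rockafellar, R.T., (1974) *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control, 12:268-285.

[16] Rockafellar, R.T., (1976) *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1:97-116.

[17] Rockafellar, R.T., (2023) *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Math. Program., 199:375-420.

[18] Sturm, J.F., (2000) *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10:1228-1248.

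[19] Sun, D. and Sun, J., (2002) *Semismooth matrix valued functions*, Math. Oper. Res., 27:150-169.

[20] Sun, D., Sun, J. and Zhang, L., (2008) *The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming*, Math. Program., 114:349-391.

[21] Sun, J., Zhang, L.-W. and Wu, Y., *Some properties of the augmented Lagrangian in nonlinear semidefinite optimization*, manuscript; see also J. Optim. Theory Appl., 129 (2006):437-456. Theorem numbers refer to the manuscript.

[22] Wang, S. and Ding, C., (2021) *Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming*, arXiv:2110.10594.

[23] Wang, S., Ding, C., Zhang, Y. and Zhao, X., (2022) *Strong variational sufficiency for nonlinear semidefinite programming and its implications*, arXiv:2210.04448.
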